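# A Golden-Ratio Minimax Rate for Stochastic Approximation under Unknown Quadratic Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of an $L$-smooth convex function on a Hilbert space from $n$ observations, each giving one unbiased gradient estimate. Around its minimizer, the function grows at least like an unknown quadratic form $H\succcurlyeq\mu I$, and the noise has conditional variance at most $V$ in the norm defined by $H^{-1}$. No regularity of the Hessian is assumed. The Cramér-Rao scale of this problem is $V/n$, whereas classical analyses give $\kappa V/n$, with $\kappa=L/\mu$. We prove that for large $n$, in the worst case over the dimension, the minimax excess risk is, up to universal constants,

$$\kappa^{1/\varphi}\,\frac Vn,\qquad \frac1\varphi=\frac{\sqrt5-1}{2}\approx0.618 .$$

The upper bound comes from nesting $O(\log\log\kappa)$ accelerated gradient methods. The lower bound covers all randomized algorithms. It uses noise whose law depends on the queried point, in a dimension that depends on $n$ and $\kappa$.

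## 1 Introduction

The theory of stochastic approximation [2] offers two guarantees for strongly convex problems. The optimization guarantee is an excess risk of order $\operatorname{tr}\Sigma/(\mu n)$, where $\Sigma$ is the noise covariance and $\mu$ the smallest curvature [5, 6, 7]. The statistical guarantee is the Cramér-Rao term, of order $\operatorname{tr}(\Sigma H^{-1})/n$ with $H$ the Hessian at the optimum, which Polyak-Ruppert averaging reaches asymptotically [3, 4]. The first charges all the noise to the flattest direction, and can exceed the second by the condition number $\kappa$.

Bach and Moulines [1] gave non-asymptotic bounds of both kinds. Their bound of the second kind needs a Lipschitz-continuous Hessian, and the sample size at which its leading term dominates grows with the Lipschitz constant. This leaves a basic question. Under smoothness and strong convexity alone, how much of the factor $\kappa$ can an algorithm recover without knowing the geometry of the problem?

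We answer this question for martingale noise, up to universal constants. Our contributions are the following:

- We give an algorithm with excess risk $O(\kappa^{1/\varphi}V/n)$ plus an exponentially decaying term, where $\varphi$ is the golden ratio and $V$ plays the role of $\operatorname{tr}(\Sigma H^{-1})$. It assumes smoothness, quadratic growth and second moments, and uses neither $H$ nor $V$ (Section 3).
- We show that in high dimension, with query-dependent noise, no algorithm improves on this rate, even for globally strongly convex functions (Section 4).

The unavoidable statistical loss is thus polynomially smaller than $\kappa$, and polynomially larger than the complexity $\sqrt\kappa$ of noiseless optimization.

**Notation.** For a positive operator $A$ on a Hilbert space $\mathcal H$, we write $\|x\|_A^2=\langle x,Ax\rangle$. We set $\varphi=(1+\sqrt5)/2$, so that $\varphi-1=1/\varphi$. The letters $c,C$ denote positive universal constants.

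## 2 Problem set-up

An algorithm is given a deterministic point $\theta_0$. At time $k$, it chooses a query point $\vartheta_k$ from its past observations and its own randomness, and it observes
$$f'(\vartheta_k)+\varepsilon_k .$$
After at most $n$ observations, it returns $\hat\theta_n$. We make three assumptions.

**(H1)** The function $f$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $\theta^*$. We write $D(\theta)=f(\theta)-f(\theta^*)$.

**(H2)** There is a self-adjoint operator $H\succcurlyeq\mu I$, with $\mu>0$, such that $D(\theta)\geqslant\frac12\|\theta-\theta^*\|_H^2$ for all $\theta$.

**(H3)** For some filtration $(\mathcal F_k)$, the point $\vartheta_k$ is $\mathcal F_{k-1}$-measurable, $\varepsilon_k$ is $\mathcal F_k$-measurable, and
$$\mathbb E(\varepsilon_k|\mathcal F_{k-1})=0,\qquad \mathbb E\big(\|\varepsilon_k\|^2_{H^{-1}}\big|\mathcal F_{k-1}\big)\leqslant V+\chi D(\vartheta_k).$$

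The operator $H$ is unknown, and need not be a Hessian. It satisfies $H\preccurlyeq LI$ by (H1). We set $\kappa=L/\mu$. Both situations considered in [1] are covered:

- **Robbins-Monro setting.** Here $\chi=0$, and the observation is a gradient of $f_k=f+\langle\varepsilon_k,\cdot\rangle$.
- **Independent losses.** Suppose that the observation is $f_k'(\vartheta_k)$ for i.i.d. functions $f_k$ with mean $f$, that $f_k'(\theta^*)$ has covariance $\Sigma$, and that $\mathbb E\|f_k'(\theta)-f_k'(\theta^*)\|^2\leqslant L^2\|\theta-\theta^*\|^2$. Then (H1) and (H2) imply (H3) with $V=2\operatorname{tr}(\Sigma H^{-1})$ and $\chi=4\kappa^2$.

**Two benchmarks.** In the Robbins-Monro setting, let $\bar\varepsilon$ be the average noise. The empirical risk minimizer $\theta$ of $\frac1n\sum_kf_k$ satisfies
$$D(\theta)\leqslant\langle\bar\varepsilon,\theta^*-\theta\rangle\leqslant\|\bar\varepsilon\|_{H^{-1}}\sqrt{2D(\theta)} .$$
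Its excess risk is therefore at most $2V/n$, but it needs access to the functions $f_k$. For stochastic gradient methods, the Euclidean variance can be as large as $LV$, so the classical bound is of order $\kappa V/n$.

**A sequence of scales.** Both results rely on the same sequence. For an integer $K\geqslant2$, let
$$k_1=K,\qquad k_{\ell+1}=k_\ell^{1/\varphi^2},\qquad m=\min\{\ell: k_\ell<2\}.$$
The depth $m$ grows like $\log\log K$. For all $\ell\geqslant1$,
$$k_\ell k_{\ell+2}=k_{\ell+1}^3,\qquad (k_1\cdots k_\ell)\,\frac{k_\ell}{k_{\ell+1}}=K^\varphi. \tag{1}$$
The first identity follows from $\varphi^2+\varphi^{-2}=3$. The second holds for $\ell=1$ because $2-\varphi^{-2}=\varphi$, and then for all $\ell$ by the first.

## 3 Nested acceleration

### 3.1 Algorithm

Take $K=\lceil8\sqrt\kappa\rceil$, $K_\ell=\lfloor k_\ell\rfloor$ and $M_\ell=K_1\cdots K_\ell$. Note that $K_m=K_{m+1}=1$. Given a budget $s\geqslant1$, define
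$$\gamma_\ell=4^{-\ell},\qquad A_\ell=\frac{\gamma_\ell K_\ell^2}{4L},\qquad b_\ell=\Big\lceil\frac{s}{2^\ell M_\ell}+384\,\chi\frac{K_\ell^2}{K_{\ell+1}^4}\Big\rceil .$$
Set $\bar A_\ell=A_\ell$ for $\ell<m$, and $\bar A_m=A_m+A_{m+1}$.

Each level $\ell\leqslant m$ keeps a vector $z^{(\ell)}$ from one call to the next. The procedure $\mathsf N_\ell$ takes as input a quadratic function $q$ whose Hessian is a nonnegative multiple of the identity.

**Procedure $\mathsf N_\ell(q)$.** Set $x_0=z_0=z^{(\ell)}$. For $i=1,\dots,K_\ell$, with $\tau_i=\frac2{i+1}$ and $w_i=\frac{2i}{K_\ell(K_\ell+1)}$, compute
$$\begin{aligned}
y_i&=(1-\tau_i)x_{i-1}+\tau_iz_{i-1},\\
g_i&=\text{the mean of $b_\ell$ new observations at }y_i,\\
q_i(u)&=w_iq(u)+w_i\bar A_\ell\langle g_i,u\rangle+\tfrac{\gamma_\ell}2\|u-z_{i-1}\|^2,\\
z_i&=\mathsf N_{\ell+1}(q_i),\\
x_i&=(1-\tau_i)x_{i-1}+\tau_iz_i .
\end{aligned}$$
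Store $z^{(\ell)}=z_{K_\ell}$ and return $x_{K_\ell}$. The recursion ends with $\mathsf N_{m+1}(q)=\arg\min q$.

A *run* sets every $z^{(\ell)}$ to its starting point and returns $\mathsf N_1(0)$. Let
$$n_0=\lceil(3+25000\chi)K^\varphi\rceil=O\big((1+\chi)\kappa^{\varphi/2}\big).$$
The full algorithm starts from $\theta_0$ and chains runs, each starting at the previous output. It makes $\lfloor n/(4n_0)\rfloor$ runs with $s=n_0$. It then makes one run with each $s=2n_0,4n_0,\dots$ such that $s\leqslant n/8$.

### 3.2 Convergence rate

**Theorem 1 (Upper bound)** *Assume* **(H1, H2, H3)** *and $n\geqslant8n_0$. The algorithm uses at most $n$ observations, and*
$$\mathbb E\,D(\hat\theta_n)\leqslant4^{-\lfloor n/(4n_0)\rfloor}D(\theta_0)+2^{17}\,\kappa^{1/\varphi}\,\frac Vn .$$

**Sketch of proof** (see Appendix A). A gradient error $\xi$ enters an accelerated method through $\langle\xi,z_i-\theta^*\rangle$. By (H2), this term is controlled by $\|\xi\|_{H^{-1}}$ if $D(z_i)$ is small. To keep $D(z_i)$ small, we add a small multiple of $f$ to the subproblem that defines $z_i$, and solve that subproblem by a shorter accelerated method. Level $\ell$ then contributes a noise term of order $(M_\ell K_\ell/K_{\ell+1})^2V/(K^2n)$. Eq. (1) makes all these terms of order $K^{2/\varphi}V/n$.

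**Memory and tuning.** The method stores $O(m)$ vectors. It only forms linear combinations whose coefficients are fixed in advance by $\mu,L,\chi$ and $n$. We have not optimized the numerical constants.

**Related work.** Bounds with a Cramér-Rao leading term are known under additional conditions of three kinds:

- the Hessian is regular [1, 3, 8, 14];
- each sampled gradient can be evaluated at two points [9, 10, 11];
- the problem is least-squares or generalized linear prediction [12, 13].

Without a Lipschitz Hessian, averaging can fail to be efficient [15]. For one gradient per observation under (H1)–(H3), we know of no published bound better than order $\kappa V/n$.

The basic iteration is the accelerated method of [16]. Solving its subproblem with a warm-started inner method is the idea of gradient sliding [17, 18], which we apply recursively to $f$ itself. The accumulation of errors in accelerated methods is studied in [19].

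## 4 Lower bound

**Theorem 2 (Lower bound)** *Let $L\geqslant\mu>0$, $V>0$ and $n\geqslant1$. There is a dimension $d$, depending only on $\kappa$ and $n$, such that for every randomized algorithm on $\mathbb R^d$, some problem satisfies* **(H1, H2, H3)** *with $\chi=0$ and*
$$D(\theta_0)\leqslant C\kappa^{1/\varphi}\frac Vn,\qquad \mathbb E\,D(\hat\theta_n)\geqslant c\,\kappa^{1/\varphi}\frac Vn .$$
*The function $f$ is globally $\mu$-strongly convex. Each observation is a fixed function of the query point and of an independent random seed.*

**Sketch of proof** (see Appendix B). The minimizer is a sum of about $k_1$ hidden directions, which must be found one after the other. The oracle shows each direction only mixed with a decoy. The decoy lies where the curvature is high, so it uses little of the variance budget $V$.

To remove the decoy, the algorithm must either wait for a rare observation or identify it. But the decoy is itself a sum of about $k_2$ hidden directions, protected in the same way, and so on. Equalizing the costs of these options gives Eq. (1) again.

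**Minimax rate.** Fix $\mu,L,V,\Delta>0$ and $\chi\geqslant0$. Let $\mathcal R_n$ be the supremum over $d$ of the minimax excess risk on $\mathbb R^d$, under (H1)–(H3) and $D(\theta_0)\leqslant\Delta$. The two theorems give, for all large enough $n$,
$$c\,\kappa^{1/\varphi}\frac Vn\leqslant\mathcal R_n\leqslant C\,\kappa^{1/\varphi}\frac Vn .$$

**Relationship with averaging.** The hard problems belong to the Robbins-Monro setting of [1], where empirical risk minimization achieves $2V/n$. They depend on $n$, so there is no conflict with asymptotic efficiency for a fixed regular function. Theorem 2 shows that no learning rate, averaging scheme or learned preconditioner achieves $O(V/n)$ uniformly over this class.

**Related work.** The lower bounds of [5, 6] measure noise without reference to the curvature, and give order $V/n$ here. Our construction uses four known tools: ordered maxima [5], smoothing by infimal convolution [20], random rotations [21], and oracles that reveal a direction with small probability [22]. The new ingredient is the tree of decoys.

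## 5 Conclusion

We have determined the dimension-free minimax rate of smooth stochastic approximation under an unknown quadratic growth condition. Table 1 summarizes the results.

| Method | Information used | Order of excess risk |
|---|---|---|
| Empirical risk minimization | the functions $f_k$ | at most $V/n$ |
| Classical stochastic gradient methods | one gradient of each $f_k$ | at most $\kappa V/n$ |
| Nested acceleration (Theorem 1) | one gradient of each $f_k$ | at most $\kappa^{1/\varphi}V/n$ |
| Any algorithm (Theorem 2) | one gradient of each $f_k$ | at least $\kappa^{1/\varphi}V/n$ |

Table 1: Worst-case rates in the Robbins-Monro setting, for large $n$ and unrestricted dimension.

Several questions remain open. The lower bound does not cover a fixed dimension, query-independent noise, or i.i.d. convex losses, and the exponent may be smaller in those cases. We also do not claim that the time scale $n_0$ is optimal, and we have not addressed adaptation to unknown $\mu$.

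## A Proof of Theorem 1

### A.1 A pathwise inequality

Consider step $i$ of a call at level $\ell$. Let $\xi_i=g_i-f'(y_i)$ and $a_i=w_i\bar A_\ell$. The parameters satisfy
$$La_i\tau_i\leqslant\gamma_\ell,\qquad a_i\leqslant\frac{\gamma_\ell K_\ell}{2L},\qquad \frac{a_i^2}{A_{\ell+1}}\leqslant B_\ell:=\frac{4\gamma_\ell K_\ell^2}{LK_{\ell+1}^2}.$$
Define the *balance* of the step as
$$\delta_i=\frac{\gamma_\ell}2\big(\|z_{i-1}-\theta^*\|^2-\|z_i-\theta^*\|^2\big)+B_\ell\|\xi_i\|_{H^{-1}}^2-\frac{A_{\ell+1}}2D(z_i).$$

**Lemma 1** *For $\ell\leqslant m$, the output $x$ of $\mathsf N_\ell(q)$ satisfies*
$$A_\ell D(x)+\langle q'(x),x-\theta^*\rangle\leqslant\sum\delta,$$
*where the sum is over all steps made during the call, at levels $\ell,\dots,m$.*

**Proof.** Let $W_i=w_1+\dots+w_i$, so that $\tau_i=w_i/W_i$ and $W_{K_\ell}=1$. We have $x_i-y_i=\tau_i(z_i-z_{i-1})$. Smoothness at $y_i$, followed by convexity at $x_{i-1}$ and $\theta^*$, gives
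$$D(x_i)\leqslant(1-\tau_i)D(x_{i-1})+\tau_i\langle f'(y_i),z_i-\theta^*\rangle+\tfrac{L\tau_i^2}2\|z_i-z_{i-1}\|^2. \tag{2}$$
The function $Q(u)=\langle q'(u),u-\theta^*\rangle$ is convex. By the definition of $q_i$,
$$\begin{aligned}\langle q_i'(z_i),z_i-\theta^*\rangle={}&w_iQ(z_i)+a_i\langle g_i,z_i-\theta^*\rangle\\&+\tfrac{\gamma_\ell}2\big(\|z_i-z_{i-1}\|^2+\|z_i-\theta^*\|^2-\|z_{i-1}-\theta^*\|^2\big).\end{aligned}$$
By Young's inequality and (H2),
$$-a_i\langle\xi_i,z_i-\theta^*\rangle\leqslant\tfrac{A_{\ell+1}}2D(z_i)+B_\ell\|\xi_i\|^2_{H^{-1}}.$$
Multiply Eq. (2) by $\bar A_\ell W_i$. The last two displays and $La_i\tau_i\leqslant\gamma_\ell$ give
$$\bar A_\ell\big[W_iD(x_i)-W_{i-1}D(x_{i-1})\big]+w_iQ(z_i)\leqslant\delta_i+\Big[A_{\ell+1}D(z_i)+\langle q_i'(z_i),z_i-\theta^*\rangle\Big]. \tag{3}$$

For $\ell=m$, there is one step, with $x=z_1$ and $q_1'(z_1)=0$. Since $\bar A_m=A_m+A_{m+1}$, Eq. (3) is the claim.

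For $\ell<m$, we use downward induction. The last bracket in Eq. (3) is at most the sum of the balances of the inner call. Summing over $i$ and using $Q(x)\leqslant\sum_iw_iQ(z_i)$ proves the claim. ∎

### A.2 One run

Consider a run from a point $\theta$, with output $x$. All iterates are square-integrable, by induction from (H1) and (H3). Lemma 1 bounds $A_1D(x)$ by the sum of all balances.

Level $\ell$ makes $M_\ell$ steps in total. Its distance terms telescope across calls, because $z^{(\ell)}$ is kept between them. By (H3),
$$\mathbb E\|\xi_i\|^2_{H^{-1}}\leqslant\big(V+\chi\,\mathbb ED(y_i)\big)/b_\ell .$$
Within a call, convexity gives $D(x_i)\leqslant\sum_{j=1}^i\frac{2j}{i(i+1)}D(z_j)$. Since $\sum_{i\geqslant j}\frac{2j}{i(i+1)}=2$ and $y_1=z_0$,
$$\sum_{i=1}^{K_\ell}D(y_i)\leqslant3\sum_{i=1}^{K_\ell}D(z_{i-1}).$$
The choice of $b_\ell$ ensures that $3\chi B_\ell/b_\ell\leqslant A_{\ell+1}/2$. The negative terms in the balances therefore absorb the terms in $\chi$, except for at most $\frac12A_{\ell+1}\mathbb ED(\theta)$ at each level. As $\sum_\ell\gamma_\ell\leqslant\frac13$ and $\sum_\ell A_{\ell+1}\leqslant A_1/3$, we obtain
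$$A_1\mathbb ED(x)\leqslant\frac16\mathbb E\|\theta-\theta^*\|^2+\frac{A_1}6\mathbb ED(\theta)+V\sum_{\ell=1}^m\frac{M_\ell B_\ell}{b_\ell}.$$

We have $A_1=K^2/(16L)\geqslant4/\mu$, so the first term is at most $A_1\mathbb ED(\theta)/12$. By Eq. (1), $M_\ell K_\ell/K_{\ell+1}\leqslant2K^\varphi$. Hence
$$\frac{M_\ell B_\ell}{b_\ell}\leqslant 2^{-\ell}\,\frac{16K^{2\varphi}}{Ls}.$$
Dividing by $A_1$ and using $K\leqslant9\sqrt\kappa$ gives
$$\mathbb ED(x)\leqslant\frac14\mathbb ED(\theta)+\frac{\Lambda}{s},\qquad\Lambda=2^{12}\kappa^{1/\varphi}V. \tag{4}$$

We now count observations. Since $K_\ell\geqslant2$ for $\ell<m$ and $M_m\leqslant K^\varphi$, we have $\sum_\ell M_\ell\leqslant3K^\varphi$. By Eq. (1),
$$M_\ell K_\ell^2/K_{\ell+1}^4\leqslant16K^\varphi/k_{\ell+2}.$$
Also, $k_{m-j}\geqslant2^j$ for $1\leqslant j<m$, so $\sum_{\ell\leqslant m}1/k_{\ell+2}\leqslant4$. A run thus uses $\sum_\ell M_\ell b_\ell\leqslant s+n_0$ observations.

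### A.3 Chaining the runs

Every run has $s\geqslant n_0$, so it uses at most $2s$ observations. Each of the two phases therefore uses at most $n/2$.

By Eq. (4), the risk after the first phase is at most $4^{-\lfloor n/(4n_0)\rfloor}D(\theta_0)+2\Lambda/s$, with $s=n_0$. This bound is preserved when $s$ doubles, because $\frac14\cdot\frac{2\Lambda}{s/2}+\frac\Lambda s=\frac{2\Lambda}s$. The last budget exceeds $n/16$, which proves the theorem. ∎

## B Proof of Theorem 2

We take $\theta_0=0$. If $\kappa<204^2$, consider $f(\theta)=\frac\mu2(\theta\pm a)^2$ on $\mathbb R$, with $a^2=V/(4\mu n)$ and Gaussian noise of variance $\mu V$. The two laws of the observations have Kullback-Leibler divergence at most $1/2$. Pinsker's inequality then gives a risk of at least $V/(32n)$ for one of them, which suffices.

From now on, $K=\lfloor\sqrt\kappa/102\rfloor\geqslant2$. For $1\leqslant\ell\leqslant m+1$, set
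$$N_\ell=18\lceil k_\ell\rceil,\qquad h_\ell=\frac L{16N_\ell^2},\qquad\omega_\ell=\prod_{j\leqslant\ell}\frac9{N_j},\qquad t_\ell=t_0\sqrt{\omega_\ell},\qquad t_0^2=\frac{VK^{2\varphi}}{2\cdot10^6\,nL}.$$
Then $N_m=N_{m+1}=36$, $h_1\geqslant2\mu$, and $\sqrt{N_{\ell+1}}\,t_{\ell+1}=3t_\ell$.

### B.1 A function on a tree

Consider a tree with a root $o$ at level $0$ and leaves at level $m$. Each node at level $\ell-1$ has $N_\ell$ ordered children. Let $E$ be the Euclidean space with an orthonormal basis $(e_\beta)$ indexed by the non-root nodes. For $z\in E$, let $z_{[\beta]}$ be its restriction to the children of $\beta$, which is zero if $\beta$ is a leaf.

For a node $\beta$ at level $\ell$ that is the $i$-th child of its parent, define
$$u_\beta=\begin{cases}\dfrac3{\sqrt{N_{\ell+1}}}\displaystyle\sum_{\alpha\text{ child of }\beta}e_\alpha&\text{if }\ell<m,\\ e_\beta&\text{if }\ell=m,\end{cases}\qquad\rho_\beta=e_\beta-u_\beta,\qquad\lambda_\beta=2-\frac i{N_\ell}.$$
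The vector $u_\beta$ is the decoy. Let
$$G_\beta(z)=|z_\beta|+\|z_{[\beta]}\|,\qquad T_\alpha(z)=\max_{\beta\text{ child of }\alpha}\lambda_\beta G_\beta(z),\qquad x^*=\frac{t_1}4\sum_{\beta\text{ at level }1}e_\beta .$$
Note that $\|x^*\|=3t_0/4$. Define the convex function
$$F(z)=\frac{h_1N_1t_1}4\,T_o(z)+\sum_{\ell=2}^m\frac{h_\ell N_\ell}2\sum_{\alpha\text{ at level }\ell-1}T_\alpha(z)^2$$
on the set where
$$|z_\beta|\leqslant t_\ell\quad\text{and}\quad|\langle\rho_\beta,z\rangle|\leqslant t_\ell\quad\text{for every $\ell$ and every $\beta$ at level }\ell, \tag{5}$$
and let $F=+\infty$ elsewhere.

Let $\Gamma$ be the diagonal operator equal to $h_\ell$ on level $\ell$. We have $|\langle x^*,z\rangle|\leqslant N_1t_1T_o(z)/4$, and $\|z_{[\alpha]}\|^2\leqslant N_\ell T_\alpha(z)^2$ for $\alpha$ at level $\ell-1$. Therefore
$$F(z)+\tfrac{h_1}2\|x^*+z\|^2-\tfrac{h_1}2\|x^*\|^2\geqslant\tfrac12\|z\|_\Gamma^2 . \tag{6}$$

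### B.2 What a proximal step reveals

A leaf with path $\beta_0=o,\beta_1,\dots,\beta_m$ is *admissible* if each $\beta_\ell$ is among the first $N_\ell/9$ children of its parent. Fix such a leaf.

The earlier siblings of the $\beta_\ell$, together with their descendants, are the *left* nodes. The later siblings, together with their descendants, are the *right* nodes. Let $R_\ell$ be the set of later siblings of $\beta_\ell$, so that $|R_\ell|\geqslant8N_\ell/9$. The directions known at this stage are
$$S=\operatorname{span}\big(\{e_\beta:\beta\text{ left}\}\cup\{\rho_{\beta_1},\dots,\rho_{\beta_m}\}\big).$$

Write $\operatorname{av}_\ell(x)$ for the mean of $x$ over $R_\ell$, with $\operatorname{av}_{m+1}=0$. Define the linear forms
$$\psi_\ell(x)=x_{\beta_\ell}-\operatorname{av}_\ell(x)+\frac{\sqrt{N_{\ell+1}}}3\operatorname{av}_{\ell+1}(x).$$
They vanish on $S$ and at $x^*$, and $\psi_\ell(e_{\beta_j})=1_{\ell=j}$.

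**Lemma 2** *Let $x\in S$ and $L'\geqslant L$, and let $P$ minimize $y\mapsto F(y-x^*)+\frac{L'}2\|y-x\|^2$. Then*
$$P-\sum_{\ell=1}^m\psi_\ell(P)u_{\beta_\ell}\in S\qquad\text{and}\qquad|\psi_\ell(P)|\leqslant10\,\frac{t_\ell}{N_\ell}.$$

**Proof.** Obtain $\tilde F\leqslant F$ by deleting, for every right node $\beta$, the term $\lambda_\beta G_\beta$ and the two constraints in Eq. (5). An empty maximum is zero. Put $z=x-x^*$, let $p$ minimize $\tilde F+\frac{L'}2\|\cdot-z\|^2$, and set $g=L'(z-p)\in\partial\tilde F(p)$. We will show that $F(p)=\tilde F(p)$, which implies $P=x^*+p=x-g/L'$.

*Step 1: symmetry.* The function $\tilde F$ does not depend on the coordinates in $R_1$, nor on the strict descendants of any $R_\ell$. So $g$ vanishes on these coordinates. There, $p$ equals $-t_1/4$ on $R_1$ and $0$ on the strict descendants.

Both $\tilde F$ and $z$ are invariant under permutations of $R_\ell$. By uniqueness of the minimizer, $p$ and $g$ are constant on $R_\ell$. Let $r_\ell$ be the value of $p$ there, and set $r_{m+1}=0$.

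Subtracting suitable multiples of the $\rho_{\beta_\ell}$ from $g$ leaves a vector supported on left and path nodes. Since $e_{\beta_\ell}-u_{\beta_\ell}\in S$, this gives
$$g-\sum_\ell\psi_\ell(g)u_{\beta_\ell}\in S. \tag{7}$$

*Step 2: the deleted constraints hold.* Let $\ell<m$. The two constraints at $\beta_\ell$ bound the absolute value of the sum of $p$ over its children by $\frac29N_{\ell+1}t_{\ell+1}$. The children outside $R_{\ell+1}$ contribute at most $\frac19N_{\ell+1}t_{\ell+1}$. Together with $|r_1|=t_1/4$, this yields
$$|r_\ell|\leqslant\tfrac38t_\ell\quad\text{for all }\ell. \tag{8}$$
Hence $p$ satisfies all of Eq. (5), and $G_\beta(p)\leqslant4t_\ell$ at level $\ell$.

*Step 3: the subgradient.* The terms and constraints of left nodes have subgradients in $S$. So do the constraints on $\langle\rho_{\beta_\ell},\cdot\rangle$. The sum and maximum rules therefore give
$$g\in S+\sum_{\ell=1}^m\big[\sigma_\ell(a_\ell e_{\beta_\ell}+v_\ell)+\eta_\ell e_{\beta_\ell}\big].$$
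Here $|a_\ell|\leqslant1$, and $v_\ell$ is a subgradient at $p$ of $z\mapsto\|z_{[\beta_\ell]}\|$. The multiplier $\eta_\ell$ satisfies $\eta_\ell p_{\beta_\ell}\geqslant0$, and it vanishes unless $|p_{\beta_\ell}|=t_\ell$.

Let $\tilde T_\ell\leqslant8t_\ell$ be the value at $p$ of the reduced maximum over the children of $\beta_{\ell-1}$. Since $\lambda_{\beta_\ell}\leqslant2$ and $|r_1|=t_1/4$,
$$0\leqslant\sigma_\ell\leqslant\frac L{8N_\ell}\max\{\tilde T_\ell,|r_\ell|\}\leqslant\frac{Lt_\ell}{N_\ell}. \tag{9}$$
Applying $\psi_\ell$, with $\sigma_0=0$ and $v_0=0$, we get
$$\psi_\ell(g)=\eta_\ell+\sigma_{\ell-1}\psi_\ell(v_{\ell-1})+\sigma_\ell\big(a_\ell+\psi_\ell(v_\ell)\big), \tag{10}$$
where $|\psi_\ell(v_{\ell-1})|\leqslant2$ and $|\psi_\ell(v_\ell)|\leqslant1$.

Let $d_\ell=p_{\beta_\ell}-r_\ell$, and suppose that $d_\ell\neq0$. The first two terms on the right of Eq. (10) are zero or have the sign of $d_\ell$. For the first, this follows from Eq. (8). For the second, when $\ell\geqslant2$, it follows from $\psi_\ell(v_{\ell-1})=d_\ell/\|p_{[\beta_{\ell-1}]}\|$. The identity $\psi_\ell(p)+\psi_\ell(g)/L'=\psi_\ell(z)=0$ then gives
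$$|d_\ell|\leqslant\frac{\sqrt{N_{\ell+1}}}3|r_{\ell+1}|+\frac{2\sigma_\ell}L. \tag{11}$$
This also holds when $d_\ell=0$.

By Eqs. (8), (9) and (11), $|p_{\beta_\ell}|\leqslant(\frac34+\frac2{N_\ell})t_\ell<t_\ell$. Thus $\eta_\ell=0$. For $\ell\geqslant2$, we also have
$$\frac{t_{\ell-1}/N_{\ell-1}}{t_\ell/N_\ell}=\frac{N_\ell^{3/2}}{3N_{\ell-1}}\leqslant\frac{216\,k_\ell^{3/2}}{54\,k_{\ell-1}}\leqslant4 .$$
So Eq. (10) gives
$$|\psi_\ell(g)|\leqslant10Lt_\ell/N_\ell. \tag{12}$$

*Step 4: the deleted terms do not change any maximum.* Since $\frac13\sqrt{N_{\ell+1}}|r_{\ell+1}|\leqslant\|p_{[\beta_\ell]}\|$, Eq. (11) gives $|r_\ell|\leqslant G_{\beta_\ell}(p)+2\sigma_\ell/L$. Hence
$$\lambda_{\beta_\ell}|r_\ell|\leqslant\tilde T_\ell+4\sigma_\ell/L .$$
Suppose that $(\lambda_{\beta_\ell}-1/N_\ell)|r_\ell|>\tilde T_\ell$. Then $\tilde T_\ell\leqslant2|r_\ell|$, so Eq. (9) gives $4\sigma_\ell/L\leqslant|r_\ell|/N_\ell$. This contradicts the last display.

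Each $\beta\in R_\ell$ has $G_\beta(p)=|r_\ell|$ and $\lambda_\beta\leqslant\lambda_{\beta_\ell}-1/N_\ell$. Its term is therefore at most $\tilde T_\ell$. All other right nodes have $G_\beta(p)=0$. Thus $F(p)=\tilde F(p)$, and the lemma follows from Eqs. (7) and (12). ∎

### B.3 The smooth objective

Let $U:E\to\mathbb R^d$ be a uniformly random linear isometry, with $d$ chosen below. Define
$$\Phi(y)=F(U^\top y-x^*)+\tfrac{h_1}2\|y\|^2,\qquad f(\theta)=\min_{\|y\|\leqslant t_0}\Big\{\Phi(y)+\tfrac L2\|y-\theta\|^2\Big\}.$$
The function $f$ is the Moreau envelope of an $h_1$-strongly convex function. It is therefore $L$-smooth and strongly convex with constant $h_1L/(h_1+L)\geqslant\mu$. Its gradient is $L(\theta-y)$, where $y$ attains the minimum.

Set
$$\theta^*=Ux^*,\qquad H=\tfrac12\big(U\Gamma U^\top+h_1(I-UU^\top)\big).$$
Then $\mu I\preccurlyeq H\preccurlyeq\frac L2I$. Eq. (6) gives $\Phi(y)-\Phi(\theta^*)\geqslant\|y-\theta^*\|_H^2$. So $\theta^*$ minimizes $f$, and
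$$D(\theta)\geqslant\min_y\big\{\|y-\theta^*\|_H^2+\|y-\theta\|_H^2\big\}=\tfrac12\|\theta-\theta^*\|_H^2 .$$
Thus (H1) and (H2) hold. Moreover, $D(0)\leqslant F(-x^*)\leqslant\frac98h_1t_0^2$.

For $(x,s)\in E\times\mathbb R_+$, let $(P,\varrho)(x,s)$ be the minimizer, over $\|y\|^2+r^2\leqslant t_0^2$, of
$$F(y-x^*)+\tfrac{h_1}2(\|y\|^2+r^2)+\tfrac L2\big(\|y-x\|^2+(r-s)^2\big). \tag{13}$$
If $\theta=Ux+s\nu$ with $\nu$ a unit vector orthogonal to $UE$, then $f'(\theta)=L(\theta-UP-\varrho\nu)$.

The point $(x^*,0)$ is strictly inside the ball, so the ball constraint has a Lagrange multiplier. The corresponding Lagrangian is $L'$-strongly convex for some $L'\geqslant L$, and
$$P=\arg\min_y\Big\{F(y-x^*)+\tfrac{L'}2\big\|y-\tfrac L{L'}x\big\|^2\Big\},\qquad\varrho=\tfrac L{L'}s. \tag{14}$$
In particular, Lemma 2 applies to $P(x,s)$ whenever $x\in S$.

**Lemma 3** *Let $\theta=Ux+s\nu$, where $s\geqslant0$, $\|\nu\|=1$ and $\|U^\top\nu\|\leqslant\epsilon\leqslant1/2$. Then $\tilde g=L\big(\theta-UP(x,s)-\varrho(x,s)\nu\big)$ satisfies $\|\tilde g-f'(\theta)\|\leqslant6\epsilon Lt_0$.*

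**Proof.** Let $\nu_1$ be the normalized projection of $\nu$ onto $(UE)^\perp$, and write $\theta=Ux_1+s_1\nu_1$. Then $\|\nu_1-\nu\|\leqslant2\epsilon$ and $\|(x_1,s_1)-(x,s)\|\leqslant2\epsilon s$.

Let $w$ and $w_1$ be the minimizers of Eq. (13) for $(x,s)$ and $(x_1,s_1)$. By strong convexity of the Lagrangian, the objective for $(x,s)$ is larger at $w_1$ than at $w$ by at least $\frac{L'}2\|w_1-w\|^2$. By optimality of $w_1$ for the other objective, this difference is at most $2\epsilon sL\|w_1-w\|$.

Eq. (14) now gives $\|w_1-w\|\leqslant4\epsilon\varrho(x,s)\leqslant4\epsilon t_0$. Replacing $\nu_1$ by $\nu$ adds at most $2\epsilon t_0$. ∎

### B.4 The oracle

Number the admissible leaves $1,\dots,J$ from left to right. Their spaces are nested: $S_1\subset\dots\subset S_J\subset S_{J+1}:=E$. Let $\Pi_j$ be the orthogonal projector onto $US_j$. We say that $\theta$ *passes test $j$* if
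$$\|(\Pi_{j+1}-\Pi_j)\theta\|\leqslant\frac\epsilon{\sqrt J}\,\|\theta-\Pi_j\theta\| .$$

Given a query $\theta$, let $j$ be the smallest index such that $\theta$ passes tests $j,\dots,J$. If $j=J+1$, the oracle returns $f'(\theta)$.

Otherwise, write $\theta=Ux+s\nu$ with $Ux=\Pi_j\theta$ and $s=\|\theta-\Pi_j\theta\|$. The residual norms in the tests are nonincreasing, so summing the squared tests gives $\|U^\top\nu\|\leqslant\epsilon$. Define $\tilde g$ as in Lemma 3. If $s=0$, we take $\nu=0$, and then $\tilde g=f'(\theta)$.

Using the path of leaf $j$, put $y_\ell=-L\psi_\ell(P(x,s))$. The oracle draws independent Bernoulli variables $\zeta_0,\dots,\zeta_m$ with means
$$\pi_0=\frac1{8n},\qquad\pi_\ell=\min\Big\{1,\frac1{2^{\ell+3}n\,\omega_\ell}\Big\},$$
and returns
$$\tilde g+\sum_{\ell=1}^m\Big(\frac{\zeta_\ell}{\pi_\ell}-1\Big)y_\ell\,Uu_{\beta_\ell}+\frac{\zeta_0}{\pi_0}\big(f'(\theta)-\tilde g\big). \tag{15}$$

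This has mean $f'(\theta)$. To bound its variance, we use three facts:

- By Lemma 2, $|y_\ell|\leqslant10Lt_\ell/N_\ell$.
- By the definition of $H$, $\|Uu_{\beta_\ell}\|^2_{H^{-1}}\leqslant18/h_{\ell+1}$.
- By Eq. (1), $\omega_\ell N_{\ell+1}/N_\ell\leqslant2^{1-\ell}K^{-\varphi}$.

The variance of the sum in Eq. (15), in the $H^{-1}$ norm, is thus at most
$$230400\,nLt_0^2\sum_{\ell=1}^m2^\ell\Big(\frac{\omega_\ell N_{\ell+1}}{N_\ell}\Big)^2\leqslant10^6\,nLt_0^2K^{-2\varphi}=\frac V2 .$$
By Lemma 3, the last term has variance at most $288\,n\epsilon^2L^2t_0^2/\mu$. We choose $\epsilon\leqslant1/2$, depending only on $\kappa$, so that this is at most $V/2$. Then (H3) holds with $\chi=0$, for every $U$ and every query.

### B.5 Progress of an algorithm

Given a leaf index $j\leqslant J$ and coins $\zeta$, we define a new index $j^+$. If $\zeta_1=\dots=\zeta_m=0$, let $j^+=j$. Otherwise, let $\ell\geqslant1$ be the smallest level with $\zeta_\ell=1$. Let $j^+$ be the first admissible leaf after the subtree of $\beta_\ell$, or $J+1$ if there is none. Set $(J+1)^+=J+1$.

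For fixed coins, the map $j\mapsto j^+$ is nondecreasing. The space $S_{j^+}$ contains $u_{\beta_\ell}$ for every $\ell$ with $\zeta_\ell=1$.

Starting from $j_0=1$, let $j_k=j_{k-1}^+$, using the coins of observation $k$. This sequence depends only on the coins. An admissible subtree at level $\ell$ contains $J\omega_\ell$ admissible leaves, so Markov's inequality gives
$$\mathbb P(j_n=J+1)\leqslant n\sum_{\ell=1}^m\pi_\ell\omega_\ell\leqslant\tfrac18 .$$
The probability that $\zeta_0=1$ at some observation is also at most $1/8$. Condition on the algorithm's randomness, and on coins for which neither event occurs.

Consider the *ideal run*, in which observation $k$ treats all tests $j\geqslant j_{k-1}$ as passed. The remaining tests depend on $U$ only through its restriction to $S_{j_{k-1}}$. The answer in Eq. (15) is
$$L(\theta-\varrho\nu)+U\Big[-LP-\sum_\ell y_\ell u_{\beta_\ell}+\sum_\ell\frac{\zeta_\ell}{\pi_\ell}y_\ell u_{\beta_\ell}\Big].$$
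By Lemma 2 and the monotonicity of $j\mapsto j^+$, the bracket lies in $S_{j_k}$. By induction, the point chosen after $k$ ideal answers depends on $U$ only through its restriction to $S_{j_k}$.

Let $j\geqslant j_k$. Given the restriction of $U$ to $S_j$, the space $U(S_{j+1}\cap S_j^\perp)$ is uniformly distributed in $(US_j)^\perp$. By Markov's inequality, the chosen point fails test $j$ with probability at most
$$\frac{J\dim E}{\epsilon^2(d-\dim E)} .$$
Choose $d$ so that $(n+1)J$ times this bound is at most $1/4$.

With total probability at least $1/2$, the real and ideal runs then coincide, $j_n\leqslant J$, and the output passes tests $j_n,\dots,J$. On this event, put
$$a=(I-\Pi_{j_n})\hat\theta_n,\qquad b=(I-\Pi_{j_n})\theta^*\in UE .$$
The tests give $|\langle a,b\rangle|\leqslant\epsilon\|a\|\|b\|$. Vectors of $S_{j_n}$ vanish on $R_1$, so $\|b\|^2\geqslant\frac89\|x^*\|^2=t_0^2/2$. Hence
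$$\|\hat\theta_n-\theta^*\|^2\geqslant\|a-b\|^2\geqslant(1-\epsilon^2)\|b\|^2\geqslant t_0^2/4 .$$
Since $H\succcurlyeq\frac{h_1}2I$, this gives $D(\hat\theta_n)\geqslant h_1t_0^2/16$.

Averaging over $U$ shows that some fixed $U$ has $\mathbb ED(\hat\theta_n)\geqslant h_1t_0^2/32$. Finally, $h_1t_0^2$ is a universal constant times $K^{2\varphi-2}V/n$, and $\sqrt\kappa/204\leqslant K\leqslant\sqrt\kappa/102$. Together with $D(0)\leqslant\frac98h_1t_0^2$, this proves the theorem. ∎
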